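# Limits of chaining in hierarchical clustering for growing dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** In high dimension, hierarchical clustering of a tight group and a wide group often assembles the tight group first and then absorbs the other one point at a time. Borysov, Hannig and Marron identified this behavior for isotropic Gaussian data. We find the largest exponential sample size at which it can occur, for two independent i.i.d. samples of comparable sizes in dimension $d\to\infty$, with the law of the first group unrestricted. For single linkage the limit is $(5/4)^{d/2}$ if the absorbed group is isotropic Gaussian, and $(4/3)^{d/2}$ if it is Gaussian with any nonsingular covariance. If we assume only that its density and first moment are at most $\exp(d^{O(1)})$, the limit is the kissing number of $\mathbb R^d$, up to a polynomial factor. For average linkage the limit is $(4/3)^{d/4}$ in both Gaussian cases and the square root of the kissing number in the general case.

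*AMS subject classification:* 62H30, 52C17

*Keywords:* Hierarchical clustering, Linkage function, Chaining, Kissing number

## 1. Introduction

Dendrograms are routinely used to look for groups in data with many variables. When the groups differ in spread, the tree can be misleading. A point of the wider group may be closer to the tighter group than to any member of its own, so that the wider group never appears as a branch.

Borysov, Hannig and Marron [1] call this behavior (B). They consider $N$ observations from $N_d(\vec\mu_1,\sigma_1^2I_d)$ and $N_d(\vec\mu_2,\sigma_2^2I_d)$. Their Theorem 1(b) asserts that single and average linkage have behavior (B), with probability tending to one, when $\limsup\|\vec\mu_1-\vec\mu_2\|^2/d<\sigma_2^2-\sigma_1^2$ and a fourth moment condition on the means holds. The theorem is stated for $N=o(e^{d/2})$, while the accompanying discussion refers to $\log N=o(d)$. The authors propose extensions to general covariances and to non-Gaussian components.

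In this paper we determine how large the sample can be in their theorem, and we put a ceiling on both extensions. For samples of comparable sizes, behavior (B) disappears well before $e^{d/2}$ whatever the means and variances are. Each of our bounds is matched by an example. The limits are different for the two linkage functions, and outside the Gaussian family they are governed by a classical quantity from sphere packing.

Section 2 gives definitions and Section 3 an informal example. Section 4 reviews earlier work. The main results are in Section 5, and open problems are in Section 6. All proofs are in the Appendix.

## 2. Clustering

Agglomerative clustering starts from singletons and repeatedly merges the two closest clusters. Their distance is the *height* of the merge. We use Euclidean distance between points, and ties may be broken in any way.

### 2.1. Linkage functions

The distance between clusters $A$ and $A'$ is one of
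$$D_{single}(A,A')=\min_{x\in A,\,y\in A'}\|x-y\|,\qquad D_{average}(A,A')=\frac1{|A||A'|}\sum_{x\in A}\sum_{y\in A'}\|x-y\| .$$
In both cases the distance from $A\cup A'$ to a third cluster is at least the smaller of the distances from $A$ and from $A'$. Hence successive heights never decrease.

### 2.2. Chaining

The data are $\mathbf X=\{X_1,\dots,X_n\}$ and $\mathbf Y=\{Y_1,\dots,Y_m\}$, pooled without labels, and $N=n+m$. Following [1], we study the event

**(B)** The first $n-1$ merges assemble $\mathbf X$, and every later merge adds one point of $\mathbf Y$ to the cluster containing $\mathbf X$.

## 3. Motivating example

This section is informal. Suppose that $\mathbf X$ sits at the origin and $\mathbf Y$ lies on the unit sphere. Under single linkage, (B) holds when no two points of $\mathbf Y$ are within $60^\circ$ of each other. The largest number of directions with this separation is the *kissing number* $\tau_d$. Independent draws from these directions start to repeat after about $\sqrt{\tau_d}$ draws, as in the birthday problem. Two uniform directions are within $60^\circ$ with probability about $(3/4)^{d/2}$, which allows about $(4/3)^{d/4}$ draws.

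Now spread $\mathbf X$ along a segment of length nearly $n$, and put $\mathbf Y$ on the surrounding unit cylinder. Single linkage attaches each point of $\mathbf Y$ to the nearest part of the segment. There are about $n\tau_d$ positions, so repeats are avoided while $m^2\ll n\tau_d$. For $m\approx n$ this allows $N\approx\tau_d$.

Average linkage cannot use the segment, because it measures distance to all of $\mathbf X$. We will show that, under a mild regularity condition, no other distribution does substantially better than these examples.

## 4. Asymptotics

Earlier work can be arranged by the growth of $N$ relative to $d$.

*Fixed or slowly growing sample size.* Here all pairwise distances concentrate, as in the geometric representation of Hall, Marron and Neeman [8]. The analysis in [1] rests on this concentration. Egashira, Yata and Aoshima [5] extended it to milder assumptions and to more than two populations. Sarkar and Ghosh [12] proposed a dissimilarity that repairs the effect of unequal spreads.

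*Exponential sample size.* Extreme distances now differ from typical ones by constant factors. Even, Giraud and Verzelen [7] give a separation condition for exact recovery by single linkage that covers this range. Chen [2] describes the nearest neighbor of a typical point in an isotropic Gaussian sample. Behavior (B) depends instead on the most exceptional pair of points, and we know of no earlier determination of the sample size at which it must fail.

*Fixed dimension.* Schilling [13] studied the frequency of mutual nearest neighbors. It is also classical that $\tau_d$ bounds the degrees of a nearest neighbor graph; see [6]. That fact alone does not limit chaining, since suitably spaced points on a line form chains of any length.

We use two known bounds on the kissing number. The lower one is due to Chabauty, Shannon and Wyner [14], and the upper one to Kabatiansky and Levenshtein [9]:
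$$(4/3)^{d/2+o(d)}\le\tau_d\le 2^{0.401d+o(d)} . \tag{1}$$

## 5. Asymptotic limits of chaining

Let $X_1,\dots,X_n$ have law $F$ and let $Y_1,\dots,Y_m$ have law $Q$ on $\mathbb R^d$, with all observations independent. The laws and the sizes depend on $d$, and all limits are as $d\to\infty$. **Throughout, $Q$ has a density and $n/m$ is bounded away from $0$ and $\infty$.** The law $F$ is arbitrary unless specified.

**Theorem 1** (*Single linkage, isotropic Gaussian component*).

(a) *If $Q=N_d(\vec\mu,\sigma^2I_d)$ and $\liminf N^{2/d}>5/4$, then $P[(B)]\to0$.*

(b) *If $F=N_d(\vec0,I_d)$, $Q=N_d(\vec0,5I_d)$ and $\limsup N^{2/d}<5/4$, then $P[(B)]\to1$.*

Part (a) shows that Theorem 1(b) of [1] does not hold over its stated range $N=o(e^{d/2})$, for any choice of means and variances. It does not affect the range $\log N=o(d)$. Part (b) shows that $5/4$ is an exact threshold within the model of [1].

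**Theorem 2** (*Single linkage, general Gaussian component*).

(a) *If $Q$ is any nonsingular Gaussian law and $\liminf N^{2/d}>4/3$, then $P[(B)]\to0$.*

(b) *For every $\beta\in(1,4/3)$ there is a model with $n=m$, $N^{2/d}\to\beta$ and $P[(B)]\to1$. In it, $Q$ is Gaussian with eigenvalues bounded away from $0$ and $\infty$, and $F$ is uniform on a ball in a subspace.*

For a general law $Q$, let $\Lambda\ge3$ be an upper bound for both its density and $E\|Y_1\|$.

**Theorem 3** (*Single linkage, general distributions*).

(a) *If $N/\{d\,\tau_d\log(N\Lambda)\}\to\infty$, then $P[(B)]\to0$.*

(b) *There is a model with $n=m=\lceil\tau_d/d^2\rceil$, $\log\Lambda=O(d\log d)$ and $P[(B)]\to1$.*

Thus, among laws with $\log\Lambda=O(d\log d)$, the largest sample that can be chained has size between $\tau_d/d^2$ and $d^3\tau_d$.

Call $Q$ *regular* if one can take $\log\log\Lambda=o(d)$. This includes every law whose coordinates are i.i.d. with a fixed bounded density and a finite mean.

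**Theorem 4** (*Average linkage*). *Let $\epsilon>0$.*

(a) *If $Q$ is a nonsingular Gaussian law and $\liminf N^{4/d}>4/3$, then $P[(B)]\to0$. The same holds if $Q$ is regular and $N\ge e^{\epsilon d}\sqrt{\tau_d}$.*

(b) *For every $\beta\in(1,4/3)$ there is a model with two concentric isotropic Gaussian components, $N^{4/d}\to\beta$ and $P[(B)]\to1$. There is also a model with regular $Q$, $N\ge e^{-\epsilon d}\sqrt{\tau_d}$ for large $d$, and $P[(B)]\to1$.*

**Table 1.** The largest sample size that allows (B), on the exponential scale, optimized over $F$ and the bounded ratio $n/m$.

| Law $Q$ | Single linkage | Average linkage |
|---|---|---|
| Isotropic Gaussian | $(5/4)^{d/2}$ | $(4/3)^{d/4}$ |
| Nonsingular Gaussian | $(4/3)^{d/2}$ | $(4/3)^{d/4}$ |
| Regular | $\tau_d$ | $\sqrt{\tau_d}$ |

By (1), for $N\ge2^{d/2}$ the probability of (B) tends to zero under both linkage functions and for every regular $Q$. So no change of distribution within this class recovers the range $o(e^{d/2})$.

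The agreement between the two linkage functions found in [1] also ends at exponential sample sizes. In the model of Theorem 1(b), suppose that $N^{2/d}$ has a limit strictly between $2/\sqrt3$ and $5/4$. Then $P[(B)]$ tends to one for single linkage and to zero for average linkage.

Some regularity is necessary. On a line, take $X_i$ uniform on $[0,1]$ and $Y_j=3^{U_j}$, with $U_j$ uniform on $[1,m^3]$. As $m\to\infty$, the $U_j$ are at least 1 apart with probability tending to one, and then both linkage functions have behavior (B).

## 6. Conclusions

For independent samples of comparable sizes, with a regular law for the absorbed group, chaining ends at an exponential sample size that does not depend on the signal or the noise level. The rate is explicit for a Gaussian absorbed group. For general regular laws, finding the rate is equivalent to finding the exponential growth rate of the kissing number.

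Two questions are left open. The example in Theorem 2(b) has a non-Gaussian $F$. If both components must be Gaussian, our results place the limit for $N^{2/d}$ under single linkage between $5/4$ and $4/3$, but do not determine it. We also do not know whether Theorem 2(a) holds for every log-concave $Q$.

## Appendix A. Proofs

We write "w.h.p." for "with probability tending to one", $B(y,r)$ for an open ball, and $\hat y=y/\|y\|$. Four standard facts are used.

First, the Chernoff bounds
$$P(\chi^2_k\le xk)\le(xe^{1-x})^{k/2}\ \ (x\le1),\qquad P(\chi^2_k\ge xk)\le(xe^{1-x})^{k/2}\ \ (x\ge1). \tag{A.1}$$
Second, if $\omega$ is a uniform unit vector in $\mathbb R^d$ and $0<c<1$, then
$$P(|\omega_1|\ge c)\le(1-c^2)^{(d-1)/2},\qquad P(\omega_1\ge c)=(1-c^2)^{d/2}e^{o(d)}\ \text{ for fixed }c. \tag{A.2}$$
Third, the identity $\|y-y'\|^2=(\|y\|-\|y'\|)^2+\|y\|\|y'\|\|\hat y-\hat y'\|^2$ gives
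$$\|y-y'\|\ge\min(\|y\|,\|y'\|)\,\|\hat y-\hat y'\| . \tag{A.3}$$
Fourth, consider a symmetric relation under which each point is related to a set of $Q$-measure at most $b$. Let $W$ count the related pairs among $k$ independent draws from $Q$. Disjoint pairs are independent, so $\operatorname{Var}W\le(1+2kb)EW$. Hence
$$P(W\le EW/2)\le4(1+2kb)/EW. \tag{A.4}$$

Let $A_d(s)$ be the largest number of unit vectors in $\mathbb R^d$ with pairwise distances at least $s$, so that $\tau_d=A_d(1)$. The next lemma uses a standard averaging argument for spherical codes; compare [3,9].

**Lemma 1.** *There is an absolute constant $C$ such that, for $1/d\le\eta\le1/16$,*
$$A_{d-1}(1+\eta)\le\tau_d\le A_d(1-\eta)\le Ce^{16\eta d}A_{d-1}(1+\eta).$$

**Proof.** Only the last inequality needs proof. Write unit vectors as $x=(\sin\phi,\omega\cos\phi)$, with $\omega$ a unit vector in $\mathbb R^{d-1}$. Under the uniform law, the density of $\phi$ is at least a constant times $\sqrt d\cos^{d-2}\phi$. Since $\cos\phi\ge e^{-\phi^2}$ on $[0,1]$, the band $3\sqrt\eta\le\phi\le4\sqrt\eta$ has measure at least $e^{-16\eta d}/C$.

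Some rotation of a configuration attaining $A_d(1-\eta)$ puts at least this fraction of its points in the band. Since $\cos\phi\le e^{-\phi^2/2}$, any two of these points satisfy
$$(1-\eta)^2\le(\phi-\phi')^2+\cos\phi\cos\phi'\,\|\omega-\omega'\|^2\le\eta+e^{-9\eta}\|\omega-\omega'\|^2 .$$
Therefore $\|\omega-\omega'\|^2\ge(1-3\eta)(1+9\eta)\ge(1+\eta)^2$. □

### A.1. Collision inequalities

Given $\eta>0$ and a finite nonempty set $\mathcal C\subset\mathbb R^d$, put $R(y)=\operatorname{dist}(y,\mathcal C)$. Say that $y$ and $y'$ *collide* if
$$(1+\eta)\|y-y'\|<\min\{R(y),R(y')\}.$$
For independent $Y,Y'$ with law $Q$, define
$$q(L,p,\eta)=\inf P(Y\text{ and }Y'\text{ lie in }G\text{ and collide}).$$
The infimum is over all $\mathcal C$ with at most $L$ points and all Borel sets $G$ with $Q(G)\ge p$.

**Lemma 2** (*Gaussian laws*). *Fix $\epsilon,p\in(0,1)$. For all large $d$, every nonsingular Gaussian $Q$ and every $L\ge1$,*
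$$q(L,p,\epsilon/6)\ge L^{-1}(3/4)^{d/2}e^{-3\epsilon d}.$$
*If $Q$ is isotropic and $L\ge(5/4)^{d/2}$, then $3/4$ can be replaced by $4/5$.*

**Proof.** Assume that $Q$ is centered with diagonal covariance and variances $\lambda_i$. We first bound $R(Y)$ from below. This step is the converse argument of Gaussian rate distortion theory, with reverse water-filling [4,10].

Put $u_i=\min(1,\theta/\lambda_i)$, where $\theta>0$ is chosen so that $\prod_iu_i^{1/2}=e^{-\epsilon d}/L$. Let $J(y)=\sum_iu_iy_i^2$. For every $z\in\mathbb R^d$,
$$E\exp\Big\{\frac{J(Y)-\|Y-z\|^2}{2\theta}\Big\}\le\prod_iu_i^{1/2}.$$
Indeed, a coordinate with $\lambda_i>\theta$ contributes the factor $(\theta/\lambda_i)^{1/2}$. A coordinate with $\lambda_i\le\theta$ contributes $\exp\{z_i^2(\lambda_i-\theta)/(2\theta^2)\}\le1$. Markov's inequality and a union bound over $z\in\mathcal C$ give
$$P\{R(Y)^2\le J(Y)+\epsilon\theta d\}\le e^{-\epsilon d/2}. \tag{A.5}$$

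Next let $\pi$ be the Gaussian coupling of $Q$ with itself in which the coordinate pairs are independent with correlations $\rho_i=1-u_i/2$. Under $\pi$, each of $J(Y)$, $J(Y')$ and $\|Y-Y'\|^2$ has mean $\sum_iu_i\lambda_i\le\theta d$ and variance at most $2\theta^2d$. Since $(1+\epsilon/6)^2\le1+\epsilon/2$, Chebyshev's inequality and (A.5) show that $Y$ and $Y'$ collide with $\pi$-probability $1-o(1)$. The error depends only on $\epsilon$ and $d$.

Because $\rho_i\ge0$, the vectors $Y$ and $Y'$ are conditionally i.i.d. given a common Gaussian component. Jensen's inequality gives $\pi(G\times G)\ge p^2$.

Finally, under $\pi$ the logarithm of $d\pi/d(Q\otimes Q)$ has variance $\sum_i\rho_i^2\le d$ and mean $I=-\frac12\sum_i\log(1-\rho_i^2)$. So, for large $d$, with $\pi$-probability at least $p^2/2$ the two points lie in $G$, collide, and have likelihood ratio at most $e^{I+\epsilon d}$. It follows that
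$$q(L,p,\epsilon/6)\ge\tfrac12p^2e^{-I-\epsilon d}.$$
Since $1-\rho_i^2=u_i(1-u_i/4)$,
$$e^{-I}=L^{-1}e^{-\epsilon d}\prod_i(1-u_i/4)^{1/2}.$$
The first claim follows from $u_i\le1$. In the isotropic case all $u_i$ are equal, so $u_i\le L^{-2/d}\le4/5$, which gives the second claim. □

**Lemma 3** (*General laws*). *For $p\in(0,1)$ there is $c_p>0$ such that, for $0<\eta\le1/4$,*
$$q(L,p,\eta)\ge\frac{c_p\,\eta}{L\log(L\Lambda)\,A_d(1-3\eta)} .$$

**Proof.** Put $T=4\Lambda/p$ and $r_0=p/(8L\Lambda)$. Then $Q(\|y\|>T)\le p/4$ and $Q(R\le r_0)\le L\Lambda(2r_0)^d\le p/4$. Removing these two sets from $G$ leaves a set $G'$ with $Q(G')\ge p/2$.

The function $R$ is 1-Lipschitz, so the ratio of any two of its values on $G'$ is at most $1+2T/r_0$. These values are covered by $K\le C_p\log(L\Lambda)/\eta$ intervals of the form $[r,(1+\eta)r)$. Divide $G'$ into at most $LK$ classes, according to this interval and the nearest point $z\in\mathcal C$.

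Two points of one class that do not collide are at least $(1-\eta)r$ apart. Their radial projections onto the sphere of radius $r$ about $z$ are then at least $(1-3\eta)r$ apart. Hence a subset of $G'$ without a colliding pair has at most $M=LKA_d(1-3\eta)$ points.

By Turán's theorem (see [11]), any $t$ distinct points of $G'$ contain at least $t(t-M)/(2M)$ colliding pairs. Apply this to $t$ independent draws from $Q(\cdot\mid G')$, take expectations and let $t\to\infty$. Two such draws collide with probability at least $1/M$. Therefore $q(L,p,\eta)\ge p^2/(4M)$. □

### A.2. Failure of behavior (B)

**Lemma 4.**

(a) *For single linkage, $P[(B)]\to0$ if $m^2q(N,1/2,\eta)\to\infty$ for some sequence $\eta=\eta_d>0$.*

(b) *For average linkage, $P[(B)]\to0$ if there is a fixed $\eta>0$ such that $m^2q(1,p,\eta)\to\infty$ for every fixed $p\in(0,1)$.*

**Proof.** (a) Put $q_0=q(N,1/2,\eta)$, $w=(m^2q_0)^{1/5}$, $k=\lfloor m/w^2\rfloor$ and $b=w/m$. Then $w\to\infty$ and $w\le m^{2/5}$. So $k\to\infty$, $k=o(m)$, $kb\to0$ and $k^2q_0\to\infty$.

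Call the last $k$ points of $\mathbf Y$ *new*, and let $\mathcal C$ consist of all other observations. Define
$$G=\{y:\ Q(B(y,R(y)))\le b\}.$$
If $y\notin G$, then a ball about $y$ of $Q$-measure $b$ contains none of $Y_1,\dots,Y_{m-k}$. Hence $E\,Q(G^c)\le(1-b)^{m-k}\to0$, and $Q(G)\ge1/2$ w.h.p. Condition on such a $\mathcal C$.

Let $W$ count the colliding pairs of new points in $G$. Then $EW\ge\binom k2q_0\to\infty$. Every point that collides with $y\in G$ lies in $B(y,R(y))$, so (A.4) gives $W>EW/2$ w.h.p.

Call a counted pair $y,y'$ *spoiled* if a third new point lies in $B(y,R(y))\cup B(y',R(y'))$. The expected number of spoiled pairs is at most $2kb\,EW=o(EW)$. So w.h.p. some pair is not spoiled. Its two points are strictly closer to each other than to any other observation. Single linkage merges them as singletons, and (B) fails.

(b) Condition on $\mathbf X$, let $z$ be its centroid and take $\mathcal C=\{z\}$. Fix $p\in(0,1)$ with $2pm\le\eta n$ for all $d$. Let $G$ be a ball about $z$ with $Q(G)=p$. W.h.p. at most $\eta n$ points of $\mathbf Y$ lie in $G$.

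Suppose that this event and (B) both hold, and let $h(y)$ be the height at which $y\in\mathbf Y$ is added. We claim that
$$h(y)\ge\|y-z\|/(1+\eta)\qquad\text{for all }y\in\mathbf Y\cap G. \tag{A.6}$$
Each of the first $\lfloor\eta n\rfloor+1$ added points joins a cluster that contains $\mathbf X$ and has at most $(1+\eta)n$ members. For any such point, convexity gives
$$h(y)\ge\frac1{(1+\eta)n}\sum_i\|y-X_i\|\ge\frac{\|y-z\|}{1+\eta}.$$
If $y\in G$ is added later, then one of those first points, say $y'$, lies outside $G$. So $h(y)\ge h(y')\ge\|y'-z\|/(1+\eta)\ge\|y-z\|/(1+\eta)$. This proves (A.6).

Under (B), any two points of $\mathbf Y$ satisfy $\|y-y'\|\ge\min\{h(y),h(y')\}$, because both are singletons just before the first of them is added. By (A.6), no two points of $\mathbf Y\cap G$ collide.

It remains to show that w.h.p. two such points do collide. Put $q_0=q(1,p/2,\eta)$ and $b=\sqrt{q_0}$, so that $mb\to\infty$. Let $G_1$ be the set of $y\in G$ whose colliding partners in $G$ have measure greater than $b$.

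If $Q(G_1)\ge p/2$, then w.h.p. the first half of $\mathbf Y$ contains a point of $G_1$, and the second half contains a partner of that point. Otherwise apply (A.4) to collisions within $G\setminus G_1$. The probability of no collision is at most $4(1+2mb)/\{\binom m2b^2\}\to0$. □

**Proof of Theorems 1(a) and 2(a).** Let $c_d$ be $(5/4)^{d/2}$ and $(4/3)^{d/2}$, respectively. For a small fixed $\epsilon$ and large $d$ we have $N\ge e^{4\epsilon d}c_d$. Lemma 2 gives $m^2q(N,1/2,\epsilon/6)\ge(m/N)^2e^{\epsilon d}\to\infty$. Apply Lemma 4(a). □

**Proof of Theorem 3(a).** Take $\eta=1/d$. By Lemma 1, $A_d(1-3\eta)=O(\tau_d)$. By Lemma 3, $m^2q(N,1/2,\eta)$ is at least a constant times $N/\{d\,\tau_d\log(N\Lambda)\}$. Apply Lemma 4(a). □

**Proof of Theorem 4(a).** In the Gaussian case choose $\delta\in(0,1)$ with $N^2\ge e^{4\delta d}(4/3)^{d/2}$ for large $d$. Lemma 2 gives $m^2q(1,p,\delta/6)\to\infty$.

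In the regular case take $\eta=\min(\epsilon,1)/48$. Lemmas 1 and 3 give $q(1,p,\eta)\ge e^{-\epsilon d-o(d)}/\tau_d$, so again $m^2q(1,p,\eta)\to\infty$. In both cases apply Lemma 4(b). □

### A.3. Examples with behavior (B)

A *$\mathbf Y$-distance* is a distance between a point of $\mathbf Y$ and any other observation.

**Lemma 5.** *Single linkage has behavior (B) if*

- (S1) *$\mathbf X$ is connected by edges shorter than every $\mathbf Y$-distance, and*
- (S2) *$\|Y_j-Y_l\|>\min\{\operatorname{dist}(Y_j,\mathbf X),\operatorname{dist}(Y_l,\mathbf X)\}$ for all $j\ne l$.*

*Average linkage has behavior (B) if*

- (V1) *the diameter of $\mathbf X$ is less than every $\mathbf Y$-distance, and*
- (V2) *$\|Y_j-Y_l\|>\min(\|Y_j\|,\|Y_l\|)+\rho$ for all $j\ne l$, where $\rho=n^{-1}(\sum_i\|X_i\|+\sum_j\|Y_j\|)$.*

**Proof.** In each case the first condition forces $\mathbf X$ to be assembled first. The average distance from $y$ to any cluster containing $\mathbf X$ is at most $\|y\|+\rho$. So in each case the second condition prevents two singletons of $\mathbf Y$ from being the closest pair of clusters afterwards. □

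**Proof of Theorem 1(b).** Rescale so that $Y_j$ and $Z_i=\sqrt5X_i$ have law $N_d(\vec0,I_d/d)$. By passing to subsequences, assume that $N^{-2/d}\to u\in(4/5,1]$.

If $u=1$, then by (A.1) the squared distances within $\mathbf X$, between the samples and within $\mathbf Y$ converge uniformly in probability to $2/5$, $6/5$ and $2$. Lemma 5 applies. So let $u<1$, and put $a=\sqrt{1-u}\in(0,1/\sqrt5)$.

*Step 1: norms and angles.* Take two of the $N$ vectors $Z_i,Y_j$. Let $r$ be the norm of the first and $c$ the cosine of their angle. The variables
$$U_1=(r^2e^{1-r^2})^{d/2},\qquad U_2=(1-c^2)^{(d-1)/2}$$
are independent. By (A.1) and (A.2), $P(U_1\le t)\le2t$ and $P(U_2\le t)\le t$. Hence $P(U_1U_2\le t)\le2t\{1+\log(1/t)\}$ for $t\le1$. By union bounds, w.h.p. and uniformly over all ordered pairs,
$$r^2e^{1-r^2}\ge u-o(1),\qquad r^2e^{1-r^2}(1-c^2)\ge u^2-o(1).$$

At $r^2=3/8$ the function $r^2e^{1-r^2}$ is below $0.71$. At $r=1+a$ it is below $u$, because $\log\frac{1+a}{1-a}\le2a+\frac{2a^3}{3u}<2a+a^2$. Also $r^2e^{1-r^2}\le e^{-(r-1)^2}\le\{1+(r-1)^2\}^{-1}$. Therefore
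$$\sqrt{3/8}\le r\le1+a,\qquad c^2\le1-u^2-u^2(r-1)^2+o(1). \tag{A.7}$$

*Step 2: neighbors.* Fix $a'\in(0,a)$ and orthogonal unit vectors $v,v'$. By (A.2), the event
$$\big|\|Z_l\|-1\big|\le d^{-1/4},\qquad\langle\hat Z_l,v\rangle\ge a',\qquad|\langle\hat Z_l,v'\rangle|\le d^{-1/4}$$
has probability $(1-a'^2)^{d/2}e^{o(d)}$. This exceeds $1/n$ by an exponential factor, so the probability that none of $n-2$ independent vectors satisfies it is doubly exponentially small. A union bound therefore covers $O(N^2)$ choices of $v,v'$, each determined by at most two observations. Let $a'$ increase to $a$ slowly, and call $Z_l$ *central* if $|\|Z_l\|-1|\le d^{-1/4}$. W.h.p. the following hold uniformly.

(i) Each of the $N$ vectors has cosine at least $a-o(1)$ with some other central $Z_l$.

(ii) If $Z_i$ and $Z_{i'}$ form an angle $2\psi$, then some central $Z_l$ has cosine at least $a\cos\psi-o(1)$ with both. For this take $v$ to be their unit bisector and $v'$ in their plane.

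*Step 3: condition (S1).* By (i) and (A.7), every $Z_i$ is within squared distance $r^2+1-2ar+o(1)\le2-a^2+o(1)$ of a central vector.

By (A.7), any two central vectors have $\cos2\psi\ge-3/5$, so $\cos\psi\ge1/\sqrt5>a$. By (ii) they have a common neighbor within squared distance $2-a^2+o(1)$. Thus $\mathbf X$ is connected by edges of squared length at most $(1+u)/5+o(1)$.

The number $x_0=(1+u)/6$ exceeds $0.3$, so $x_0e^{1-x_0}<0.34(1+u)<u^2$. Choose $x\in(x_0,1)$ with $xe^{1-x}<u^2$. A squared $\mathbf Y$-distance has the law of $\frac65\chi^2_d/d$ or $2\chi^2_d/d$. By (A.1), w.h.p. all of them exceed $6x/5>(1+u)/5$. This proves (S1).

*Step 4: condition (S2).* Take two points of $\mathbf Y$ with cosine $c$ and smaller norm $r$. By (A.3) their squared distance is at least $2r^2(1-c)$. Put $t=\sqrt5a\in(0,1)$ and $w=(1/r-t)^2/5$, so that $w<1$. By (i), the point of smaller norm has squared distance from $\mathbf X$ at most
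$$r^2+\tfrac15-\tfrac{2ra}{\sqrt5}+o(1)=r^2(1-a^2+w)+o(1).$$
It suffices to show that $1+a^2-w-2c$ is bounded below by a positive constant.

Since $a^2\le1/5$, $r^2\ge3/8$ and $u\ge4/5$,
$$2(1+a^2)w\le\tfrac{24}{25}\{(1/r-1)^2+(1-t)^2\}\le4u^2(r-1)^2+(1-t)^2 .$$
Also $(1+a^2)^2-4(1-u^2)=u(1-t^2)$. Together with (A.7) these give
$$(1+a^2-w)^2-4c^2\ge u(1-t^2)-(1-t)^2-o(1)\ge t(1-t)-o(1).$$
The last step uses $u(1+t)=(1-t^2/5)(1+t)\ge1$. Since $0<1+a^2-w\le6/5$, the required bound follows. □

**Proof of Theorem 2(b).** Choose $\eta\in(0,1/20)$ so that $c=1-(1+6\eta)^2/2$ satisfies $\beta(1-c^2)<1$. For $\kappa\in(0,1/2)$ define $s$ by $(8s/\eta)^{2\kappa}=\beta$. Fix $\kappa$ so small that $s\ge1$ and
$$\beta\,\{40/(\eta\sqrt\kappa)\}^{2\kappa}(1-c^2)^{1-\kappa}<1. \tag{A.8}$$
Put $k=\lfloor\kappa d\rfloor$ and $n=m=\lceil(8s/\eta)^k\rceil$, so that $N^{2/d}\to\beta$. Let $Y_j=(T_j,V_j)$, with $T_j\sim N_k(\vec0,s^2I_k)$ and $V_j\sim N_{d-k}(\vec0,I_{d-k})$ independent. Let $F$ be uniform on the centered ball $D$ of radius $2s\sqrt d$ in $\mathbb R^k\times\{0\}$.

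The ball $D$ has an $\eta\sqrt d$-net of size at most $(5s/\eta)^k$. The $\eta\sqrt d$-neighborhood of each net point has $F$-measure at least $(\eta/(4s))^k\ge2^k/n$. So w.h.p. every point of $D$ is within $2\eta\sqrt d$ of $\mathbf X$. As $D$ is connected, $\mathbf X$ is then connected by edges of length at most $4\eta\sqrt d$.

By (A.1), w.h.p. all $j$ satisfy $(T_j,0)\in D$ and $\sqrt d/3\le\|V_j\|\le2\sqrt d$. For the lower bound note that $P\{\chi^2_{d-k}\le(d-k)/4\}\le0.73^{d/2}$. Consequently
$$\|V_j\|\le\operatorname{dist}(Y_j,\mathbf X)\le(1+6\eta)\|V_j\|.$$
So (S1) and (S2) hold unless some pair has $\|Y_j-Y_l\|\le(1+6\eta)\min(\|V_j\|,\|V_l\|)$.

Such a pair has $\|T_j-T_l\|\le4\sqrt d$ and, by (A.3), $\langle\hat V_j,\hat V_l\rangle\ge c$. These two events are independent. By (A.1) and (A.2), for large $d$ the expected number of pairs satisfying both is at most
$$m^2\{5/(s\sqrt\kappa)\}^k(1-c^2)^{(d-k-1)/2}.$$
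Its $(2/d)$th power converges to the left side of (A.8), so it tends to zero. □

**Proof of Theorem 3(b).** Let $\eta=1/d$. Take $M=A_{d-1}(1+\eta)$ unit vectors in $\mathbb R^{d-1}$ that are at least $1+\eta$ apart. By Lemma 1, $\tau_d=O(M)$. Put $\ell=nd^{-7/4}$, and let $F$ be uniform on $[0,\ell]\times\{0\}$.

Let $Y_j=(T_j,V_j)$, with $T_j$ uniform on $[0,\ell]$. Independently, let $V_j$ be uniform in the ball of radius $\eta/4$ about a uniformly chosen one of the $M$ vectors. Since $\log n=O(d)$, one can take $\log\Lambda=O(d\log d)$.

W.h.p. the largest gap that $\mathbf X$ leaves in the segment is $O(\ell\log n/n)=O(d^{-3/4})$. Then
$$1-\eta/4\le\operatorname{dist}(Y_j,\mathbf X)\le\{(1+\eta/4)^2+O(d^{-3/2})\}^{1/2}<1+\eta/2 .$$
Two points of $\mathbf Y$ are at least $1+\eta/2$ apart unless they use the same unit vector and $|T_j-T_l|\le2$. The expected number of such pairs is at most $4m^2/(M\ell)=O(d^{-1/4})$. So (S1) and (S2) hold w.h.p. □

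**Proof of Theorem 4(b).** For the Gaussian example choose $\eta\in(0,1/20)$ so that $c=1-(1+8\eta)^2/2$ satisfies $\beta(1-c^2)<1$. Take
$$F=N_d(\vec0,\eta^2I_d),\quad Q=N_d(\vec0,I_d),\quad m=\lfloor\beta^{d/4}\rfloor,\quad n=\lceil m/\eta\rceil .$$
By (A.1), w.h.p. all $\|X_i\|\le2\eta\sqrt d$ and all $\|Y_j\|$ lie in $[\sqrt d/2,2\sqrt d]$. Then $\rho\le4\eta\sqrt d\le8\eta\min_j\|Y_j\|$. By (A.2), w.h.p. $\|\hat Y_j-\hat Y_l\|>1+8\eta$ for all $j\ne l$. With (A.3), these bounds give (V1) and (V2).

For the regular example we may assume $\epsilon\le1/20$. Put $\eta=\epsilon/16$ and take $M=A_d(1+\eta)$ unit vectors that are at least $1+\eta$ apart. By Lemma 1, $M\ge e^{-\epsilon d}\tau_d/C$. Let $F$ be uniform on $B(0,\eta/8)$. Let $Y_j$ be uniform in the ball of radius $\eta/8$ about a uniformly chosen one of the $M$ vectors. This law is regular.

Take $m=\lfloor\sqrt M/d\rfloor$ and $n=\lceil16m/\eta\rceil$. By (1), $m\to\infty$, and $N\ge e^{-\epsilon d}\sqrt{\tau_d}$ for large $d$. W.h.p. no unit vector is chosen twice, so distinct points of $\mathbf Y$ are at least $1+3\eta/4$ apart. Since $\|X_i\|\le\eta/8$, $|\|Y_j\|-1|\le\eta/8$ and $\rho\le\eta/4$, conditions (V1) and (V2) hold. □
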